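# Localization of nonbacktracking centrality around hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonbacktracking centrality was proposed as a cure for the localization of eigenvector centrality on hubs. We show that large enough hubs localize it as well, on their neighbors rather than on themselves. We find the asymptotics of all its integer moments in supercritical Chung–Lu random graphs whose expected degrees lie between one and the square root of their sum, provided the largest squared degree is polynomially smaller than the sum of all squared degrees. For an $n$-node random graph of fixed mean degree $c>1$ plus a hub of degree $d\le n^{1/2-\epsilon}$, a fraction $d^3/(nc^4+d^3)$ of the squared centrality gathers around the hub. For power-law expected degrees with exponent $\alpha>2$, $\alpha\ne3$, cut off at $\sqrt n$, the centrality localizes on a vanishing fraction of the nodes exactly when $\alpha\le4$, and we find the scaling of its inverse participation ratio.

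## I. Introduction

A centrality measure ranks the nodes of a network by importance. Eigenvector centrality does so using the leading eigenvector of the adjacency matrix. Martin, Zhang, and Newman [1] showed that a single hub can capture this vector: in a random graph of large mean degree $c$, their calculation has it localize once the hub degree $d$ exceeds $c(c+1)$. They proposed instead the *nonbacktracking centrality*

$$x_j=\sum_iA_{ij}v_{i\to j},$$

where $\mathbf A$ is the adjacency matrix and $\mathbf v$ is the nonnegative leading eigenvector of the matrix $B_{k\to l,i\to j}=\delta_{jk}(1-\delta_{il})$, indexed by directed edges. They argued that a hub of constant degree leaves the leading eigenvalue $z$ of $\mathbf B$ unchanged, so that no transition occurs.

Here we determine how far this immunity extends. We measure localization by the inverse participation ratio $S$ and by the *mass* $\Phi(U)$ of a set of nodes:

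$$S=\frac{\sum_ix_i^4}{(\sum_ix_i^2)^2},\qquad \Phi(U)=\frac{\sum_{i\in U}x_i^2}{\sum_ix_i^2}.$$

For the model of [1], with $c>1$ fixed and $d\le n^{1/2-\epsilon}$, we prove that $S\to0$, which extends the conclusion of [1] to hubs of polynomial degree. However, the mass moves onto the hub's neighborhood when $d$ passes $(nc^4)^{1/3}$, even though $z\to c$ throughout. In power-law Chung–Lu graphs with cutoff $\sqrt n$ and exponent $\alpha\neq3$, the same mechanism operates for $\frac52<\alpha<4$. Both results rest on a general theorem, which we prove first.

## II. Nonbacktracking centrality in random graphs

Pastor-Satorras and Castellano [2] found numerically that $S$ decays more slowly than $1/n$ in power-law networks. They left open the question of which nodes carry the centrality when $\alpha>\frac52$. Later [3] they proposed the approximation $x_i\propto\sum_jA_{ij}(k_j-1)$, with $k_j$ the degree, which matches simulations and already suggests a role for the neighbors of hubs. They also argued that a single hub affects $z$ only when $d$ reaches order $\sqrt n$. Dense subgraphs and overlapping hubs are known to cause localization by generating a larger eigenvalue [1,3,4], whereas independent hubs have been regarded as harmless [5].

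Rigorous results on $\mathbf B$ cover Erdős–Rényi graphs and block models [6], bounded expected or prescribed degrees [7,8], and inhomogeneous graphs [9]. They say more than we do about the other eigenvalues, but in sparse graphs they do not reach hubs of polynomial degree, and they do not give $S$. For localization of adjacency eigenvectors in the presence of such hubs, see [10].

We use the Chung–Lu model [11]. Given expected degrees $w_1,\dots,w_n$, put

$$s_k=\sum_iw_i^k,\qquad\Delta=\max_iw_i,\qquad\nu=\frac{s_2}{s_1},\qquad\theta=\frac{\Delta^2}{s_2}.$$

Distinct nodes $i,j$ are joined independently with probability $w_iw_j/s_1$. We assume that, for some fixed $\eta>0$,

$$w_i\ge1,\qquad\Delta^2\le s_1,\qquad\nu\ge1+\eta,\qquad\theta\le n^{-\eta}.\tag{1}$$

The branching number $\nu$ may be bounded or may grow with $n$. Note that $s_1\ge n$, $\nu\le\Delta\le n$, and $\theta\ge1/n$.

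Set $\mu_1=1$ and define

$$P_k(w)=\sum_\pi w^{|\pi|}\prod_{b\in\pi}\mu_{|b|},\qquad\mu_k=\nu^{-k}\sum_i\frac{w_i}{s_1}P_k(w_i),\qquad M_k=\sum_iP_k(w_i),\tag{2}$$

where $\pi$ runs over the partitions of $\{1,\dots,k\}$. For $k\ge2$, $\mu_k$ occurs on the right of its own equation with coefficient $\nu^{1-k}<1$, so the $\mu_k$ are determined recursively. The $P_k$ are the moments of the Kesten–Stigum limit of the branching process that approximates the graph. In particular,

$$M_1=s_1,\qquad\mu_2=\frac{s_3}{s_1\nu(\nu-1)},\qquad M_2=s_2+\frac{s_3}{\nu(\nu-1)}.\tag{3}$$

**Theorem 1.** *Assume (1) and fix an integer $k\ge1$. There is $\delta>0$ such that, with probability tending to one, $z$ is a simple eigenvalue, $z=\nu(1+O(n^{-\delta}))$, and the centrality normalized by $\sum_ix_i=s_1$ satisfies*

$$\sum_ix_i^k=(1+O(n^{-\delta}))M_k.$$

*Consequently, with probability tending to one,*

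$$S=(1+o(1))\frac{M_4}{M_2^2}\asymp\frac{s_4+s_5/\nu^4}{(s_2+s_3/\nu^2)^2}=O(\theta).\tag{4}$$

Below, $\delta>0$ may decrease from line to line, and implied constants may depend on $\eta$ and $k$.

We begin with the size of $M_k$. The numbers $\sigma_a=s_{a+2}/s_2$, $a\ge0$, are the moments of a random variable with values in $[1,\Delta]$. They are therefore increasing and log-convex, and

$$\sigma_a\sigma_b\le\sigma_{a+b}\le\Delta^b\sigma_a.$$

Keeping only the partition into singletons gives $\mu_k\ge\nu^{1-k}\sigma_{k-1}$. Hence

$$P_k(w)\ge w^\rho\nu^{\rho-k}\sigma_{k-\rho}\quad(1\le\rho\le k),\qquad M_k\ge\max\{s_k,\ \nu^{-k}s_{k+1}\}.\tag{5}$$

Conversely, $\mu_k=O(\nu^{1-k}\sigma_{k-1})$ by induction. Indeed, a partition with $\rho\ge2$ blocks contributes $O(\nu\sigma_{\rho-1}\cdot\nu^{\rho-k}\sigma_{k-\rho})=O(\nu\sigma_{k-1})$ to $(\nu^k-\nu)\mu_k$. It follows that $M_k\asymp s_k+\nu^{-k}s_{k+1}$. This gives the middle relation in (4), and $s_{a+2}\le\Delta^2s_a$ gives the last.

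### A. Counting walks

All walks are nonbacktracking. Put

$$\ell=\left\lceil\frac{\eta\log n}{4\log\nu}\right\rceil,\qquad L=K\ell,$$

where $K\ge2k$ is a large constant integer fixed in Sec. II C. Then $\ell=O(\log n)$ and $\nu^\ell\ge n^{\eta/4}$. Moreover, either $\ell=1$ or $\nu^\ell\le n^{\eta/2}$.

Call a walk *tame* if each subwalk of length at most $\ell$ spans a graph with at most one cycle. This is a version of the tangle-free condition of Friedman [12] and of Bordenave, Lelarge, and Massoulié [6].

The *shape* of a tuple of walks in the complete graph is its class under relabeling of nodes. Let the union $\Gamma$ of the walks have $V$ nodes, $m$ edges, $C$ components, and cycle rank $g=m-V+C$. Let $D$ be the total length of the walks minus $m$.

Call a node of $\Gamma$ *special* if it is an endpoint of a walk or has degree other than two. The special nodes divide $\Gamma$ into *chains*, and a walk that enters a chain traverses all of it. Suppose there are $q$ walks. Every leaf is an endpoint, and $\sum(\deg-2)=2(g-C)$. So there are at most $2g+4q$ special nodes and at most $3g+4q$ chains.

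**Lemma 2.** *(a) With probability tending to one, all walks in the random graph are tame. (b) For fixed $q$ and $K$, there are at most $(\log n)^{O(g+1)}$ shapes of $q$ tame walks of lengths at most $2L$ with cycle rank $g$.*

*Proof.* (a) We may assume $\ell\ge2$. A walk that is not tame yields a connected subgraph with $m\le\ell$ edges, cycle rank two, and no leaves. There are $O(\ell^3)$ such graphs up to isomorphism. The expected number of copies of each is at most

$$s_1^{-m}\prod s_{\deg}\le s_1^{-m}s_2^{m-1}\Delta^2=\nu^m\theta\le n^{-\eta/2}.$$

(b) The ends and lengths of the chains determine $\Gamma$, giving $(\log n)^{O(g+1)}$ choices. Cut each walk into at most $2K$ pieces of length at most $\ell$. Each piece lies in a connected graph with at most one cycle, obtained from a component of $\Gamma$ by deleting at most $g$ edges. In such a graph, at most two walks have given endpoints and length. So each piece also has $(\log n)^{O(g+1)}$ possibilities. ∎

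### B. Moments of walk counts

Define

$$X_j^{(t)}=\nu^{-t}\sum_\gamma w_{\gamma(t)},$$

where the sum is over the tame walks $\gamma$ of length $t$ in the random graph with $\gamma(0)=j$. Write $X_j=X_j^{(L)}$.

**Lemma 3.** *Uniformly in $j$ and in $L\le t\le2L$,*

$$\mathbb E\,(X_j^{(t)})^k=(1+O(n^{-\delta}))P_k(w_j),\qquad\operatorname{Var}\sum_j(X_j^{(t)})^k=O(n^{-\delta})M_k^2.$$

*Proof.* **The mean.** Expand the power as a sum over $k$-tuples of walks from the root $j$. Let the *load* $a(u)$ of a node be its degree in $\Gamma$ plus the number of walks ending there. Every node other than the root has load at least two. Let the root have load $\rho$.

If we sum over the labels of the other nodes without requiring them to be distinct, a shape contributes

$$W=\nu^{-kt}s_1^{-m}w_j^\rho\prod_{u\ne j}s_{a(u)}=\nu^{-D}s_2^{-g}w_j^\rho\prod_{u\ne j}\sigma_{a(u)-2}.$$

The indices of the $\sigma$'s add up to $k-\rho+2g$. The $k$ first steps use at most $\rho'=\min(\rho,k)$ different edges, so $D\ge k-\rho'$. By (5),

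$$W\le\theta^g\,\nu^{\rho'-k}w_j^{\rho'}\sigma_{k-\rho'}\le\theta^gP_k(w_j).\tag{6}$$

By Lemma 2(b), the shapes with $g\ge1$ contribute $O(n^{-\delta})P_k(w_j)$ in total.

For a tree, consider the labelings in which two given nodes coincide. They sum to the value of $W$ for the multigraph obtained by identifying those nodes. This multigraph has $g=1$ and the same $D$, and it obeys (6). There are only polylogarithmically many trees and pairs of nodes. So, up to $O(n^{-\delta})P_k(w_j)$, the mean equals the sum $P_k^{(t)}(w_j)$ of $W$ over tree shapes. These error bounds remain valid if the walks have unequal lengths between $1$ and $2L$, or if the labels are restricted.

Grouping the walks in a tree by their first edge gives

$$P_k^{(t)}(w)=\sum_\pi w^{|\pi|}\prod_{b\in\pi}\mu^{(t)}_{|b|},\qquad\mu_k^{(t+1)}=\nu^{-k}\sum_i\frac{w_i}{s_1}P_k^{(t)}(w_i),$$

with $\mu_1^{(0)}=1$ and $\mu_k^{(0)}=0$ for $k\ge2$. By monotonicity, $\varepsilon_k(t)=1-\mu_k^{(t)}/\mu_k$ lies in $[0,1]$. We have $\varepsilon_1=0$, and comparison with (2) gives

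$$\varepsilon_k(t+1)\le\nu^{-1}\varepsilon_k(t)+k\max_{b<k}\varepsilon_b(t)\qquad(k\ge2).$$

Induction on $k$ yields $\varepsilon_k(t)=O((t+1)^k\nu^{k-t})$. This is $O(n^{-\delta})$ because $t-k\ge\ell$.

**The variance.** Tuples with no common edge are independent. The variance is therefore at most the sum of $W$ over shapes formed by two rooted families of $k$ walks that share an edge, where now all labels are summed.

Only roots can have load one. Let $\lambda\in\{0,1,2\}$ be the number of nodes that do. Then

$$W=\nu^{-D-\lambda}s_2^{1-g}\prod_{a(u)\ge2}\sigma_{a(u)-2},$$

and the indices add up to $2k-2+\lambda+2g$. Each root of load one forces $k-1$ repeated steps within its family, and the shared edge forces one more. Hence $D\ge\lambda(k-1)+1$. Using $s_{a+b}\le s_as_b$ and (5),

$$W\le\nu^{-1}\theta^g\,\nu^{-\lambda k}s_{2k+\lambda}\le\nu^{-1}\theta^gM_k^2.\tag{7}$$

This disposes of $g\ge1$. It remains to gain a power of $n$ for trees.

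If $k=1$, then $\nu^{-\lambda}s_{2+\lambda}$ is at most $\Delta s_1\le n^{-1/2}s_1^2$ for $\lambda\le1$, and at most $\theta s_1^2$ for $\lambda=2$.

For $k\ge2$ we claim that $\prod\sigma_{a(u)-2}\le\sigma_1\sigma_{2k-1}$. This is immediate if $\lambda\le1$. If $\lambda=2$, it follows from log-convexity provided at least two nodes have load at least three. Suppose only one node $u$ does. Then the tree consists of paths meeting at $u$. Two of these paths have the roots as their tips, and no walk ends on them except at $u$. Each other path has exactly one walk ending on it. Every walk thus runs from its root to $u$, and then either stops or follows a path of its own. The families then share no edge, a contradiction.

Now use the three bounds

$$\sigma_1\le(s_{k+1}/s_2)^{1/(k-1)},\qquad s_{2k+1}\le\Delta^ks_{k+1},\qquad\Delta^k\le\Delta^{2/(k-1)}s_{k+1}^{(k-2)/(k-1)}.$$

They give

$$W\le\sigma_1s_{2k+1}\le\theta^{1/(k-1)}s_{k+1}^2\le\theta^{1/(k-1)}\nu^{2k}M_k^2.$$

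Taking a weighted geometric mean with (7) eliminates $\nu$ and leaves $W\le\theta^{1/[(k-1)(2k+1)]}M_k^2$. Lemma 2(b) completes the proof. ∎

### C. The leading eigenvector

To pass from walk counts to the eigenvector, we show that $\mathbf Q=(\mathbf B/\nu)^{L-1}$ is extremely close to having rank one. The argument adapts the exchange of path tails used by Lindström and by Gessel and Viennot [13].

**Lemma 4.** *If $K$ is large enough, then with probability tending to one every $2\times2$ minor of $\mathbf Q$ has absolute value at most $n^{-80}$.*

*Proof.* For directed edges $e,f$ of the complete graph, let $N_{ef}$ count the tame walks of length $L$ in the random graph with first edge $f$ and last edge $e$. On the event of Lemma 2(a), $Q_{ef}=\nu^{1-L}N_{ef}$.

Fix $e\ne e'$ and $f\ne f'$, and expand

$$\mathbb E\,(N_{ef}N_{e'f'}-N_{e'f}N_{ef'})^2$$

as a signed sum over quadruples $(\gamma_1,\dots,\gamma_4)$ of tame walks, each weighted by the probability that it is present. The pair $\gamma_1,\gamma_2$ comes from the first factor. These two walks begin with $f$ and $f'$, and exchanging their last edges reverses the sign.

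Call a time $t$ with $\ell\le t<L-\ell$ *free* if each of the nodes $\gamma_1(s),\gamma_2(s)$ with $|s-t|\le\ell$ occurs exactly once in the whole quadruple. If a free time exists, take the first one and exchange the portions of $\gamma_1$ and $\gamma_2$ from time $t+1$ onward. This operation has the following properties.

- The new walks are nonbacktracking and tame. A subwalk of length at most $\ell$ through a new edge has no repeated node, and all other such subwalks were present before.
- The set of free times is unchanged, so the operation is an involution.
- The first edges are kept and the last edges are exchanged, so the sign is reversed.
- Two edges $\{a,a'\},\{b,b'\}$ are replaced by $\{a,b'\},\{b,a'\}$, and none of these four edges is used elsewhere. Both pairs have probability $w_aw_{a'}w_bw_{b'}/s_1^2$.

All quadruples with a free time therefore cancel.

Consider a quadruple without one. At most $2D$ of its steps use an edge that is traversed more than once. The remaining steps lie on chains traversed exactly once, and at most $4\ell(3g+16)$ of them are among the first or last $\ell+1$ edges of their chain. If the steps of $\gamma_1$ and $\gamma_2$ from $t$ to $t+1$ both avoided these two classes, then $t$ would be free. Hence $L\le2D+4\ell(3g+16)$, that is,

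$$D\ge\ell\,(K/2-6g-32).\tag{8}$$

The union has at most eight leaves and four components. So the probabilities of all labelings of one shape add up to at most

$$s_1^{-m}\prod s_{\deg}\le\nu^m\theta^{g-C}\Delta^8\le n^{12}\nu^{4L-D}\theta^g.$$

Put $g_0=\lceil200/\eta\rceil$, and choose $K$ with $(\eta/4)(K/2-6g_0-32)\ge200$. For $g\le g_0$, (8) gives $\nu^{-D}\le n^{-200}$. For $g>g_0$ we use $\theta^g\le n^{-\eta g}$.

Each quadruple arises from at most two choices of $(e,e',f,f')$. By Lemma 2(b), the expected sum of all squared minors of $\mathbf N$ is thus at most $n^{-170}\nu^{4L}$ for large $n$. Since $\nu\le n$, Markov's inequality finishes the proof. ∎

*Proof of Theorem 1.* Work on the events of Lemmas 2(a) and 4. Let $y_{i\to j}=w_i$, so that $\|\mathbf y\|_1\le n^3$. Reversing walks gives

$$\sum_iA_{ij}(\mathbf Q\mathbf y)_{i\to j}=\nu X_j,\qquad\|\mathbf Q^2\mathbf y\|_1=\nu\sum_jX_j^{(2L-1)}.$$

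By Lemma 3 and Chebyshev's inequality, we may assume that both $\|\mathbf Q\mathbf y\|_1$ and $\|\mathbf Q^2\mathbf y\|_1$ equal $s_2(1+O(n^{-\delta}))$.

Let $\tau=\operatorname{Tr}\mathbf Q$. Each entry

$$(\mathbf Q^2-\tau\mathbf Q)_{ef}=\sum_h(Q_{eh}Q_{hf}-Q_{hh}Q_{ef})$$

is a sum of at most $n^2$ minors. So $\mathbf Q^2-\tau\mathbf Q$ has $\ell^1$ operator norm at most $n^{-76}$. Applying it to $\mathbf y$ shows that $\tau=1+O(n^{-\delta})$.

Every eigenvalue of $\mathbf Q$ therefore lies within $O(n^{-76})$ of $0$ or of $\tau$. There are at most $n^2$ eigenvalues and their sum is $\tau$, so exactly one lies near $\tau$. By the Perron–Frobenius theorem it is $(z/\nu)^{L-1}$. Thus $z$ is simple and $z=\nu(1+O(n^{-\delta}))$.

Take $\|\mathbf v\|_1=1$. Expanding in minors gives

$$|(\mathbf Q\mathbf v)_e(\mathbf Q\mathbf y)_{e'}-(\mathbf Q\mathbf v)_{e'}(\mathbf Q\mathbf y)_e|\le n^{-77}.$$

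Sum over all $e'$ and over the edges $e$ entering $j$, and use $\mathbf Q\mathbf v=(z/\nu)^{L-1}\mathbf v$. With the normalization $\sum_jx_j=s_1$ we obtain, for all $j$ at once,

$$x_j=\kappa X_j+O(n^{-70}),\qquad\kappa=\frac{s_1}{\sum_iX_i}=1+O(n^{-\delta}).\tag{9}$$

The formula for $\sum_jx_j^k$ now follows from Lemma 3 and $M_k\ge n$. ∎

## III. Localization

The second term of $M_2$ in (3) has a simple origin. A hub of degree $w$ has centrality about $w$ and passes about $w/\nu$ to each of its $w$ neighbors. Together they hold squared centrality $w^3/\nu^2$, which can far exceed the hub's own $w^2$. We make this precise with a lower and an upper bound.

We assume (1) throughout, and statements about random quantities hold in probability as $n\to\infty$. Say that $w^p$ is *uniformly integrable* if

$$\lim_{T\to\infty}\limsup_{n\to\infty}\frac1n\sum_{w_i>T}w_i^p=0.$$

Given $T$, call a node *light* if $w_i\le T$, and let $s_k'$ be the part of $s_k$ coming from light nodes.

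**Lemma 5.** *Let $H$ be a deterministic set of nodes with $\sum_Hw_h=o(n)$ and $\min_Hw_h/\mu_2\to\infty$. Let $U_r$ be the set of nodes at distance exactly $r$ from $H$, for fixed $r\ge1$. Assume that $w$ is uniformly integrable, and for $r\ge2$ that $w^2$ is too. Then*

$$\Phi(H)\ge(1-o(1))\frac{\sum_Hw_h^2}{M_2},\qquad\Phi(U_r)\ge(1-o(1))\frac{\sum_Hw_h^3}{\nu^{r+1}M_2}.$$

*Proof.* Lemma 3 gives $\mathbb E(X_h-w_h)^2=o(w_h^2)$. By (9), $x_h/w_h\to1$ in probability, uniformly over $h\in H$. Markov's inequality, applied to the sum of $w_h^2$ over the nodes where this fails, gives the first bound.

For adjacent nodes $i,j$, with $\mathbf v$ scaled to match $\mathbf x$, the eigenvector equation reads

$$x_j=v_{i\to j}+zv_{j\to i},\qquad x_i=v_{j\to i}+zv_{i\to j}.$$

Since $z\ge1$, this implies $x_i\ge x_j/z$. A node at distance $r$ from $h$ therefore has centrality at least $x_h/z^r$.

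Fix $\epsilon>0$ and count the self-avoiding paths of length $r$ from $h$ whose other nodes are light. Since $\mu_2\ge1$, no node of $H$ is light for large $n$. The mean of the count is

$$(1-o(1))\,w_h\frac{s_1'}{s_1}\Bigl(\frac{s_2'}{s_1}\Bigr)^{r-1},$$

which exceeds $(1-\epsilon)w_h\nu^{r-1}$ for large $T$. Its variance is $O(w_h+w_h^2/n)=o(w_h^2)$. The two terms come from pairs of paths that share an edge and have, respectively, the same or different first edges.

Condition on one such path. Any other path of length at most $r$ from its endpoint to $H$ contains a new segment that leads from one of its light nodes either to another or to $H$. The expected number of such segments is at most

$$r^2T\nu^{r-1}\Bigl(rT+\sum_Hw_h\Bigr)\Big/s_1=o(1).$$

So with probability $1-o(1)$, uniformly in $h$, at least $(1-2\epsilon)w_h\nu^{r-1}$ nodes of $U_r$ have $h$ as their unique nearest node of $H$. Each has squared centrality at least $(1-\epsilon)w_h^2\nu^{-2r}$. Apply Markov's inequality again, now to the sum of $w_h^3$ over the failures, and let $\epsilon\to0$. ∎

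**Lemma 6.** *Suppose $w^2$ is uniformly integrable, and let*

$$\psi=\lim_{T\to\infty}\limsup_{n\to\infty}\frac{s_3-s_3'}{\nu(\nu-1)M_2}.$$

*Every set $U$ of $o(n)$ nodes, even one depending on the graph, has $\limsup\mathbb E\,\Phi(U)\le\psi$.*

*Proof.* Fix $t$ and $T$, and let $Y_j$ be the part of $X_j^{(t)}$ coming from walks all of whose nodes are light. By the proof of Lemma 3, up to errors $o(M_2)$, the sums $\sum_j\mathbb EX_jY_j$ and $\sum_j\mathbb EY_j^2$ equal their tree sums, which we call $\Sigma_{XY}$ and $\Sigma_{YY}$.

In $\Sigma_{XY}$, summing out the steps of the longer walk after time $t$ leaves exactly the factor $w$ at its position at time $t$. Hence $\Sigma_{XY}\ge\Sigma_{YY}$. Classifying trees by the number $a$ of shared edges gives

$$\Sigma_{YY}=s_2'\Bigl(\frac{s_2'}{s_2}\Bigr)^{2t}+\sum_{a=1}^t\nu^{-a}\frac{s_1's_3'}{s_2}\Bigl(\frac{s_2'}{s_2}\Bigr)^{2t-a-1}.$$

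Choosing first $t$ and then $T$ large makes this at least $(1-\psi-\epsilon)M_2$ for large $n$. Therefore

$$\mathbb E\sum_j(X_j-Y_j)^2\le(\psi+\epsilon+o(1))M_2.$$

Also $\mathbb E\sum_jY_j^4=O(n)$, because only boundedly many connected shapes occur and each edge has probability at most $T^2/n$. By Cauchy–Schwarz, $\sum_{j\in U}Y_j^2=o(n)=o(M_2)$. The triangle inequality, Eq. (9), and $\Phi\le1$ give the claim. ∎

### A. Random graph plus hub

In the model of [1], pairs among $n-1$ ordinary nodes are joined with probability $c/(n-2)$, and the hub is joined to each of them with probability $d/(n-1)$.

**Theorem 7.** *Fix $c>1$ and $\epsilon>0$, let $1\le d\le n^{1/2-\epsilon}$, and put*

$$\varphi=\frac{d^3}{nc^4+d^3}.$$

*Then $z\to c$ and the mass of the hub tends to zero. For each fixed $r\ge1$, the nodes at distance $r$ from the hub have mass $\varphi\,(c-1)c^{-r}+o(1)$. Moreover,*

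$$S=(1+o(1))\left[\frac{c(c^3+5c^2+6c+6)}{(c+1)(c^3-1)}\,\frac{(1-\varphi)^2}{n}+\frac{c(c-1)}{c^2+c+1}\,\frac{\varphi^2}{d}\right].\tag{10}$$

*Proof.* The model is exactly a Chung–Lu graph. The ordinary nodes have $w=c\frac{n-1}{n-2}+\frac d{n-1}$, and the hub has $w=d+\frac{d^2(n-2)}{c(n-1)^2}$. Thus $s_k\sim nc^k+d^k$, $\nu\to c$, and (1) holds. By (3),

$$M_2\sim\frac{nc^4+d^3}{c(c-1)}.$$

From (2),

$$P_4(w)=w^4+6w^3\mu_2+w^2(4\mu_3+3\mu_2^2)+w\mu_4.$$

Without the hub, the recursion gives in the limit

$$\mu_2^0=\frac c{c-1},\qquad\mu_3^0=\frac{c^2(c+2)}{(c-1)^2(c+1)},\qquad\mu_4^0=\frac{c^3(c^3+5c^2+6c+6)}{(c-1)^2(c+1)(c^3-1)},$$

and $M_4\sim nc^4\mu_4^0$. The hub adds $O(d^3/n)$ to $\mu_2$ and $O(d^4/n)$ to $\mu_3$. Through the term $s_1\mu_4$ it adds $(1+o(1))d^5/(c^4-c)$ to $M_4$. Its other contributions to $M_4$ are $O(d^4+d^7/n)=o(n+d^5)$. Equation (10) now follows from (4), and the hub's mass is at most $\sqrt S\to0$.

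For the remaining claim, pass to a subsequence on which $\varphi$ converges. The ball of fixed radius $R$ about the hub has expected size $O(d)=o(n)$. By Lemma 6 its expected mass is at most $\varphi+o(1)$, which settles the case $\varphi\to0$.

Otherwise $d\to\infty$ and $\mu_2=O(1+d^3/n)=o(d)$. Lemma 5 then gives mass at least $\varphi(c-1)c^{-r}-o(1)$ at distance $r$. These lower bounds add up to $\varphi(1-c^{-R})$ over $r\le R$. Their total excess thus has expectation at most $\varphi c^{-R}+o(1)$, and $R$ is arbitrary. ∎

Within this range of $d$ there are three regimes. For $d\ll n^{1/5}$ the hub does not affect $S$ to leading order. For $n^{1/5}\ll d\ll n^{1/3}$ we have $S\asymp d^5/n^2$, although the hub's neighborhood still has vanishing mass. For $d\gg n^{1/3}$ the neighborhood takes all the mass, and $S\asymp1/d$.

As a check, take $n=10^6$, $c=10$, and $d=70$ or $120$. In both cases the leading term of (10) is $1.42\times10^{-6}$, and the simulations in Table I of [1] give $1.4\times10^{-6}$. These hubs have $\varphi<2\times10^{-4}$, which explains why no localization was seen.

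### B. Power-law networks

Fix $c\ge1$ and $\alpha>2$ with $\alpha\ne3$, and let

$$w_i=\min\{c\,(n/i)^{1/(\alpha-1)},\sqrt n\}.$$

For large $n$, the cutoff is active only when $\alpha<3$.

**Theorem 8.** *In this model $S\asymp n^{-\beta}$, up to logarithmic factors at $\alpha=4$ and $\alpha=6$, where $\beta$ is given by the following table.*

| Range of $\alpha$ | $\beta$ |
|---|---|
| $2<\alpha\le5/2$ | $(3-\alpha)/2$ |
| $5/2\le\alpha\le11/4$ | $(3\alpha-7)/2$ |
| $11/4\le\alpha<3$ | $(4-\alpha)/2$ |
| $3<\alpha\le4$ | $1/(\alpha-1)$ |
| $4\le\alpha\le6$ | $2-5/(\alpha-1)$ |
| $\alpha\ge6$ | $1$ |

*If $\alpha\le4$, some set of $o(n)$ nodes has mass tending to one. If $\alpha>4$, every set of $o(n)$ nodes has mass tending to zero.*

*Furthermore, fix $0<\epsilon<1$, let $H=\{i:w_i\ge\epsilon\Delta\}$, and let $U_r$ be the set of nodes at distance $r$ from $H$. Up to terms $o(1)$:*

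1. *for $2<\alpha<\frac52$, $\ \Phi(H)=1-O(\epsilon^{3-\alpha})$;*
2. *for $\frac52<\alpha<3$, $\ \Phi(U_1)=1-O(\epsilon^{4-\alpha})$;*
3. *for $3<\alpha<4$ and each fixed $r\ge1$, $\ \Phi(U_r)=(\nu-1)\nu^{-r}+O(\epsilon^{4-\alpha})$.*

*Proof.* We have $s_1\sim nc(\alpha-1)/(\alpha-2)$ and $\nu\ge s_1/n$. Also, $w^p$ is uniformly integrable for $p<\alpha-1$.

For $\alpha<3$ we have $\Delta=\sqrt n$ and $s_k\asymp n^{(k+3-\alpha)/2}$ for $k\ge2$. Thus $\nu\asymp1/\theta\asymp n^{(3-\alpha)/2}$, and (1) holds. In (4),

$$\frac{s_4}{s_2^2}\asymp n^{-(3-\alpha)/2},\qquad\frac{s_3}{\nu^2s_2}\asymp n^{\alpha-5/2},\qquad\frac{s_5}{\nu^4s_4}\asymp n^{2\alpha-11/2}.$$

These give the first three rows.

For $\alpha>3$ we have $\Delta=cn^{1/(\alpha-1)}$, $\nu\asymp1$, and $\theta\asymp\Delta^2/n$, so (1) holds again. Now $s_k\asymp n+\Delta^k$, with an extra factor $\log n$ when $k=\alpha-1$. Equation (4) becomes $S\asymp s_5/s_3^2$, which gives the other rows.

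If $\alpha\le4$, then $T_n=(M_2/n)^{1/2}\to\infty$. At most $s_1/T_n=o(n)$ nodes have $x_i>T_n$. The others contribute at most $T_ns_1=o(M_2)$ to $\sum_ix_i^2$. If $\alpha>4$, then $w^3$ is uniformly integrable and Lemma 6 applies with $\psi=0$.

Finally, let $\alpha<4$. Then $\sum_Hw_h=o(n)$. Also $\mu_2=o(\Delta)$, since $\mu_2\asymp\Delta/\nu$ for $\alpha<3$ and $\mu_2\asymp\Delta^3/n$ for $\alpha>3$. So Lemma 5 applies.

The nodes outside $H$ contribute a fraction $O(\epsilon^{4-\alpha})$ of $s_3$ and, when $\alpha<3$, a fraction $O(\epsilon^{3-\alpha})$ of $s_2$. In the three listed cases, $M_2$ is asymptotic to $s_2$, $s_3/\nu^2$, and $s_3/[\nu(\nu-1)]$ respectively. Lemma 5 therefore gives the stated masses as lower bounds. In each case these bounds sum to one up to the stated error, and the sets are disjoint, so the upper bounds follow. ∎

The first row agrees with the exponent derived heuristically in [2] for eigenvector centrality. Items 2 and 3 identify, for the Chung–Lu model, the set asked about there. It consists of the immediate neighbors of the largest hubs when $\frac52<\alpha<3$. When $3<\alpha<4$ it consists of shells around those hubs, with geometrically decreasing mass.

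## IV. Conclusions

Under assumption (1), forbidding backtracking prevents any bounded set of nodes from capturing the centrality, since $S=O(\theta)\to0$. It does not prevent localization on a growing but vanishing fraction of the network. This begins at hub degree of order $n^{1/3}$ in a random graph of fixed mean degree, and occurs for $\alpha\le4$ in the power-law model considered here. The leading eigenvalue stays asymptotic to $\nu$ throughout, so an unchanged eigenvalue does not rule out localization.

Our proofs do not cover the exponent $\alpha=3$ with cutoff $\sqrt n$, or a single hub of degree $n^{1/2-o(1)}$ or more. In these cases (1) fails. We have also not treated the configuration model. Exchanging tails preserves probabilities there as well, so the method may extend to it.
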